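\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of First-Order Optimality for Decaying-$\epsilon$-FOCuS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Decaying-$\epsilon$-FOCuS, the procedure of Kartzman, Hawkins, and Hale for detecting a mean shift of unknown size in one of $M$ streams when a single stream is observed per step. Their main result is that, with average run length at least $\gamma$, the expected delay for a change at time zero is approximately at most $(1+o(1))\log\gamma/D(f_1\|f_0)$. We give a short, self-contained proof that needs no approximation. We divide time steps into good and bad ones and observe that the change-point estimate made at a good time is itself a bad time. The last bad time therefore controls both the choice of stream and the exploration rate. One argument covers Gaussian, sub-Gaussian, Bernoulli, and bounded observations. We also remove the factor $M$ from their run length bound.
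\end{abstract}

\section{INTRODUCTION}

A monitor that can read only one of its sensors at a time has to find a change before it can confirm it. Observations spent on an unaffected sensor add to the delay, but some are needed to learn which sensor is affected. Kartzman, Hawkins, and Hale \cite{khh} address this with Decaying-$\epsilon$-FOCuS. The procedure keeps a Generalized Likelihood Ratio (GLR) statistic for each stream and samples the leading stream, except when it explores. The probability of exploring decays with the time elapsed since the estimated change-point $\hat\nu_t$.

The difficulty in the analysis is that $\hat\nu_t$ feeds back into the sampling rule. If the estimate kept moving forward, exploration would never die down. In \cite{khh}, the supremum of $\hat\nu_t$ is reduced to its single-stream counterpart by converting between calendar time, observation counts, and exploration counts. The GLR estimate is then replaced by the estimate of a CUSUM procedure that knows the post-change mean. This replacement is an approximation, and so the conclusion of \cite{khh} is approximate.

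Neither step is needed. Call a time \emph{good} if no window of data is unusually noisy and the changed stream has been sampled often enough. At a good time, the highest-scoring window lies in the changed stream and has nearly the correct mean. If that window also began at a good time, the data preceding it would have nearly the correct mean too, and including them would raise the score. So it begins at a bad time, and bad times soon stop occurring.

The paper makes three contributions.
\begin{enumerate}
\item We replace the seven propositions and eight lemmas of \cite{khh} by the argument above (Proposition \ref{prop:last}). It applies to the actual GLR estimate, in both implementations at once.
\item We obtain the main result of \cite{khh} without approximation (Theorem \ref{thm:main}). The single-stream bounds that \cite{khh} takes from the literature are proved here as well, using only the Chernoff and Ville inequalities.
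\item We show that monitoring $M$ streams never shortens the average run length (Theorem \ref{thm:arl}), as the simulations in \cite{khh} suggest.
\end{enumerate}

\paragraph*{Related Literature} The closest work is \cite{khh}, and we know of no other analysis of this algorithm. Theorem \ref{thm:edd} is their delay inequality, with a condensed form of their proof. The idea of identifying the leader through a union bound over windows and a lower bound on exploration is also used there. Earlier sampling-constrained procedures assume a known minimum shift \cite{xumei} or finitely many post-change parameters \cite{gopalan}. The recent delay guarantees in \cite{huang,doss} concern other algorithms and require known post-change distributions. In that setting, \cite{huang} obtains a run length bound free of $M$ by summing per-stream statistics. Theorem \ref{thm:arl} can be read as an elementary case of the problem in \cite{golf} of choosing which of several Markov chains to advance.

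Several of our tools are classical. Arguing from the last time an estimate misbehaves goes back at least to Chernoff \cite{chernoff}, and good events with summable complements are standard for bandits \cite{gk}. Comparing candidate change-points through the log-likelihood ratio of the data between them is familiar from Hinkley \cite{hinkley}. Single-stream GLR theory is due to Lorden \cite{lorden} and to Siegmund and Venkatraman \cite{sv}, whose Gaussian estimates are sharper than Proposition \ref{prop:single}. Our proof of that proposition uses the peeling device found in \cite{gc}. What we add is the observation that a good time has a bad change-point estimate.

\paragraph*{Notation} We write $[M]=\{1,\dots,M\}$ and use $D(f_1\|f_0)$ for Kullback--Leibler divergence. For numbers $x$ and $y$, $D(x\|y)$ is the divergence between Bernoulli laws with those means. A variable $X$ is 1-sub-Gaussian if $\E[e^{\theta(X-\E X)}]\le e^{\theta^2/2}$ for all $\theta\in\mathbb{R}$.

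\section{PROBLEM FORMULATION AND BACKGROUND}

This section recalls the model and the optimality criterion of \cite{khh}.

\subsection{Problem Formulation}

There are $M$ independent streams. At each time $t\ge1$ an agent chooses a stream $A_t\in[M]$ and receives one observation from it. The observation has law $f_1$ if $A_t=1$ and $t>\nu$, and law $f_0$ otherwise. These laws have means $\mu_1\ne\mu_0$. The agent knows $f_0$, but not $\mu_1$, $\nu$, or which stream is affected. We write $\Prob_{M,\nu}$ and $\E_{M,\nu}$ for probability and expectation, with $\nu=\infty$ meaning no change. The history through time $t$, including the agent's randomization, is $\F_t$.

We only need $\nu\in\{0,\infty\}$. Each stream is then i.i.d., so we draw the sequences $(X_i^{(m)})_{i\ge1}$ in advance and let the $i$th visit to stream $m$ reveal $X_i^{(m)}$.

\subsection{First-Order Asymptotic Optimality}

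A stopping time $\tau$ is required to have Average Run Length (ARL) $\E_{M,\infty}[\tau]\ge\gamma$. Under this constraint, the worst-case Expected Detection Delay (EDD), $\sup_\nu\E_{M,\nu}[\tau-\nu\mid\tau>\nu]$, is at least $(1+o(1))\log\gamma/D(f_1\|f_0)$ as $\gamma\to\infty$, already for $M=1$ \cite[Theorem 1]{lai}. As in \cite{khh}, first-order optimality here means that the surrogate delay $\E_{M,0}[\tau]$ is at most this benchmark. Neither \cite{khh} nor this paper bounds the supremum over $\nu$.

\subsection{Single-Stream GLR Statistics}

A \emph{window} of stream $m$ is a block $X_{k+1}^{(m)},\dots,X_n^{(m)}$. Its mean is $\hat\mu_{k+1:n}^{(m)}$ and its \emph{score} is $(n-k)\psi(\hat\mu_{k+1:n}^{(m)})$. An empty window has score $0$. The function $\psi$ depends on the implementation.
\begin{itemize}
\item \emph{Gaussian implementation.} Here $\psi(x)=x^2/2$ on $\mathbb{R}$, and $f_0,f_1$ are any 1-sub-Gaussian laws with $\mu_0=0$ and $\mu_1\neq0$.
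\item \emph{Bernoulli implementation.} Here $\psi(x)=D(x\|\mu_0)$ on $[0,1]$, and $f_0,f_1$ are Bernoulli laws with distinct means in $(0,1)$. Data in $[0,1]$ reduce to this case when each observation $X$ is replaced by a $\mathrm{Bernoulli}(X)$ draw \cite{ag,khh}.
\end{itemize}
Put $I=\psi(\mu_1)>0$. For unit-variance Gaussian or Bernoulli observations, the score is the maximized log-likelihood ratio of the window, and $I=D(f_1\|f_0)$.

\section{THE DECAYING-$\epsilon$-FOCUS ALGORITHM}

We analyze the algorithm of \cite{khh} unchanged. Let $N_t^{(m)}$ count the visits to stream $m$ through time $t$. The detection statistic is the best score of a window ending at the latest observation of its stream:
\[
T_t=\max_{m\in[M]}\ \max_{0\le k\le N_t^{(m)}}\bigl(N_t^{(m)}-k\bigr)\,\psi\Bigl(\hat\mu^{(m)}_{k+1:N_t^{(m)}}\Bigr).
\]
FOCuS \cite{focus} is a fast way to compute the inner maximum and plays no part in the analysis. The \emph{leader} $M_t$ is a maximizing stream, chosen at random if there are several, and $k_t$ is the smallest maximizing $k$ in that stream. We call the corresponding window the \emph{winning window}. The change-point estimate is
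\[
\hat\nu_t=\min\bigl\{s\ge0:N_s^{(M_t)}=k_t\bigr\}\le t,\qquad \hat\nu_0=0.
\]
At time $t$, with probability
\[
\epsilon_t=\min\bigl\{1,\ M(t-\hat\nu_{t-1})^{-1/3}\bigr\},
\]
the agent draws $A_t$ uniformly from $[M]$. Otherwise it takes $A_t=M_{t-1}$. Since $\epsilon_1=1$, the value of $M_0$ is never used, and we set $M_0=1$. For a threshold $\lambda>0$, the alarm is raised at $\tau_\lambda=\inf\{t\ge1:T_t\ge\lambda\}$. The sampling rule does not involve $\lambda$, so we let it run forever.

\section{PERFORMANCE GUARANTEES}

Section \ref{sec:free} compares $M$ streams with one, Section \ref{sec:impl} bounds the terms in that comparison, and Section \ref{sec:opt} deduces optimality. Proofs for Sections \ref{sec:free} and \ref{sec:impl} are in Appendix \ref{sec:proofs}.

\subsection{Distribution-Independent Results}\label{sec:free}

These two results use only that the score of a window is a fixed function of its entries. They therefore hold for every GLR implementation. The first improves \cite[Theorem 1]{khh} by a factor of $M$.

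\begin{thm}\label{thm:arl}
For all $M\ge1$ and $\lambda>0$, we have $\E_{M,\infty}[\tau_\lambda]\ge\E_{1,\infty}[\tau_\lambda]$.
\end{thm}

The second is \cite[Theorem 2]{khh}. We add a finiteness statement, because the delay appears on both sides.

\begin{thm}\label{thm:edd}
For $M\ge2$, define the $\lambda$-independent quantity
\[
R=\sum_{t=1}^\infty\Prob_{M,0}(M_t\ne1)+\frac{M-1}{M}\,\E_{M,0}\Bigl[\sup_{t\ge0}\hat\nu_t\Bigr].
\]
Then for all $\lambda>0$,
\begin{equation}\label{eq:edd}
\E_{M,0}[\tau_\lambda]\le\E_{1,0}[\tau_\lambda]+R+\tfrac32(M-1)\,\E_{M,0}[\tau_\lambda]^{2/3}.
\end{equation}
If $\E_{1,0}[\tau_\lambda]$ and $R$ are finite, so is $\E_{M,0}[\tau_\lambda]$.
\end{thm}

\subsection{Gaussian and Bernoulli Implementation Results}\label{sec:impl}

The central step is that one random time bounds both parts of $R$.

\begin{prop}\label{prop:last}
In either implementation, with $\nu=0$, there is a nonnegative random time $L$ such that
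\[
M_t=1\ \text{ for all }t>L,\qquad \sup_{t\ge0}\hat\nu_t\le L,\qquad \E_{M,0}[L]\le M^3+C,
\]
where $C<\infty$ depends only on $\psi$ and $\mu_1$. In particular, $R\le2(M^3+C)$.
\end{prop}

This contains Propositions 2, 3, 5, and 6 of \cite{khh}. It also bounds $\E_{M,0}[\sup_t\hat\nu_t]$, the quantity that their Propositions 1, 4, and 7 serve to approximate. It remains to treat a single stream.

\begin{prop}\label{prop:single}
In either implementation:
\begin{enumerate}
\item[(i)] $\E_{1,\infty}[\tau_\lambda]\ge e^{\lambda-1}/\bigl(8(\lambda^2+1)\bigr)$ for all $\lambda>0$;
\item[(ii)] $\E_{1,0}[\tau_\lambda]$ is finite for all $\lambda>0$, and is at most $(1+o(1))\lambda/I$ as $\lambda\to\infty$.
\end{enumerate}
\end{prop}

\subsection{First-Order Optimality of Decaying-$\epsilon$-FOCuS}\label{sec:opt}

We now obtain the main result of \cite[Section 4.4]{khh}, with a true inequality in place of its approximate one.

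\begin{thm}\label{thm:main}
Fix $M$, $f_0$, and $f_1$ in either implementation, and let $\lambda_\gamma=\log\gamma+3\log\log\gamma$. Then $\E_{M,\infty}[\tau_{\lambda_\gamma}]\ge\gamma$ for all large $\gamma$, and
\[
\inf_{\lambda:\,\E_{M,\infty}[\tau_\lambda]\ge\gamma}\E_{M,0}[\tau_\lambda]\ \le\ \E_{M,0}[\tau_{\lambda_\gamma}]\ \le\ (1+o(1))\frac{\log\gamma}{I}\qquad\text{as }\gamma\to\infty.
\]
For Gaussian or Bernoulli observations $I=D(f_1\|f_0)$, so the procedure is first-order optimal for the $\nu=0$ surrogate.
\end{thm}

\begin{proof}
By Theorem \ref{thm:arl} and Proposition \ref{prop:single}(i), the ARL is at least $\gamma(\log\gamma)^3/(8e(\lambda_\gamma^2+1))$, which exceeds $\gamma$ for large $\gamma$.

For $M=1$ the delay bound is Proposition \ref{prop:single}(ii). For $M\ge2$, Theorem \ref{thm:edd} and Propositions \ref{prop:last} and \ref{prop:single}(ii) show that $x=\E_{M,0}[\tau_{\lambda_\gamma}]$ is finite and satisfies
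\[
x\le(1+o(1))\frac{\log\gamma}{I}+\tfrac32Mx^{2/3}.
\]
The last term is at most $x/2$ once $x\ge27M^3$, so $x=O(\log\gamma)$. That term is therefore $O((\log\gamma)^{2/3})$.
\end{proof}

\section{CONCLUSION}

The last bad time bounds both the mistakes of the leader and every change-point estimate that Decaying-$\epsilon$-FOCuS makes. This gives the optimality result of \cite{khh} without time conversions, a CUSUM approximation, or separate Gaussian and Bernoulli analyses. The argument uses that all observations of the affected stream are post-change, and it leaves the worst-case delay over $\nu$ unresolved.

\appendix
\section{PROOFS}\label{sec:proofs}

\subsection{Basic Facts}

\begin{fact}[Chernoff bound]\label{fact:chernoff}
If $\hat\mu$ is the average of $n$ independent 1-sub-Gaussian variables with mean $\mu$, then $\Prob(n(\hat\mu-\mu)^2>u)\le2e^{-u/2}$ for all $u\ge0$. Bernoulli variables are 1-sub-Gaussian \cite{hoeffding}.
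\end{fact}

\begin{fact}[Ville's inequality \cite{ville}]\label{fact:ville}
A nonnegative supermartingale with $Z_0=1$ satisfies $\Prob(Z_n\ge z\text{ for some }n)\le1/z$ for all $z>0$.
\end{fact}

In both implementations $\psi$ is continuous, strictly convex, and smooth in the interior of its domain, with minimum $\psi(\mu_0)=0$. Its tangent at an interior point $a$ satisfies
\[
\ell_a(x):=\psi(a)+\psi'(a)(x-a)\le\psi(x).
\]

\begin{fact}[Properties of the score]\label{fact:psi}
There is a constant $c$ with $\psi(x)\le c(x-\mu_0)^2$ for all $x$. If $X\sim f_0$, then $\E[e^{\ell_a(X)}]\le1$ for every interior $a$.
\end{fact}

Indeed, in the Gaussian implementation $c=1/2$ and $\ell_a(x)=ax-a^2/2$. In the Bernoulli implementation, $\log u\le u-1$ gives $c=1/(\mu_0(1-\mu_0))$, and $\ell_a(x)=x\log\frac{a}{\mu_0}+(1-x)\log\frac{1-a}{1-\mu_0}$ is a log-likelihood ratio.

\subsection{Distribution-Independent Proofs}

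Write $\tau=\tau_\lambda$. Let $\sigma_m$ be the least $n$ such that some window of stream $m$ ending at $X_n^{(m)}$ has score at least $\lambda$. Then $\sigma_m$ is distributed as a single-stream alarm time, and $\tau$ is the first $t$ at which $N_t^{(m)}=\sigma_m$ for some $m$.

\begin{proof}[Proof of Theorem \ref{thm:arl}]
Work under $\Prob_{M,\infty}$ and let $r=\E[\sigma_1]=\E_{1,\infty}[\tau_\lambda]$. If $\sigma_1=\infty$ almost surely, then so is $\tau$ and there is nothing to prove. Otherwise $q=\Prob(\sigma_1>n)<1$ for some $n$, and disjoint blocks give $\Prob(\sigma_1>jn)\le q^j$. Hence $r<\infty$, and $\tau\le\sum_m\sigma_m$ is integrable.

Given $\F_\tau$, the unread observations of each stream are still i.i.d.\ with law $f_0$, because every decision so far used only revealed data and independent randomization. Considering only windows of unread observations shows that $\E[\sigma_m-N_\tau^{(m)}\mid\F_\tau]\le r$. For the stream that raised the alarm, this difference is $0$. Since $\sum_mN_\tau^{(m)}=\tau$, summing over $m$ and taking expectations gives $Mr-\E[\tau]\le(M-1)r$.
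\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edd}]
Work under $\Prob_{M,0}$, and put $\rho=\min\{\tau,n\}$ and $V=\sup_t\hat\nu_t$. We have $N_\rho^{(1)}\le\sigma_1$ and $\{\rho\ge t\}\in\F_{t-1}$, so
\[
\E[\rho]\le\E[\sigma_1]+\E\Bigl[\sum_{t=1}^\rho\Prob(A_t\ne1\mid\F_{t-1})\Bigr]
\le\E_{1,0}[\tau_\lambda]+\E\Bigl[\sum_{t=1}^\rho\Bigl(\ind\{M_{t-1}\ne1\}+\frac{M-1}{M}\epsilon_t\Bigr)\Bigr].
\]
Using $\epsilon_t\le1$ for $t\le V$ and $\epsilon_t\le M(t-V)^{-1/3}$ for $t>V$ gives $\sum_{t=1}^\rho\epsilon_t\le V+\frac32M\rho^{2/3}$. By Jensen's inequality,
\[
\E[\rho]\le\E_{1,0}[\tau_\lambda]+R+\tfrac32(M-1)\E[\rho]^{2/3}.
\]
If the first two terms on the right are finite, this bounds $\E[\rho]$ uniformly in $n$. Both claims follow by monotone convergence as $n\to\infty$.
\end{proof}

\subsection{Gaussian and Bernoulli Implementation Proofs}

\begin{proof}[Proof of Proposition \ref{prop:last}]
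Work under $\Prob_{M,0}$ and let $\mu^{(m)}$ be the true mean of stream $m$. Since $\ell_{\mu_1}(\mu_1)=I$, continuity gives $\delta>0$ such that $U=[\mu_1-\delta,\mu_1+\delta]$ lies in the interior of the domain of $\psi$ and
\begin{equation}\label{eq:U}
\psi(x)\ge\ell_a(x)\ge I/2\qquad\text{for all }a,x\in U.
\end{equation}
For $x\notin U$ we have $|x-\mu_0|\le(1+|\mu_1-\mu_0|/\delta)\,|x-\mu_1|$. So Fact \ref{fact:psi}, with $K=c(1+|\mu_1-\mu_0|/\delta)^2$, gives
\begin{equation}\label{eq:K}
\psi(x)\le K\bigl(x-\mu^{(m)}\bigr)^2\qquad\text{unless $m=1$ and $x\in U$.}
\end{equation}
Let $B=\max\{\delta^{-2},2K/I\}$. Call an integer $t\ge0$ \emph{good} if
\begin{enumerate}
\item[(a)] $(n-k)\bigl(\hat\mu_{k+1:n}^{(m)}-\mu^{(m)}\bigr)^2\le\sqrt t$ for all $m\in[M]$ and $0\le k<n\le t$, and
\item[(b)] $N_t^{(1)}>B\sqrt t$.
\end{enumerate}
Otherwise call it \emph{bad}. Time $0$ is bad. Let $L$ be the supremum of the bad times. Since $B\ge\delta^{-2}$, conditions (a) and (b) imply that
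\begin{equation}\label{eq:mean}
\hat\mu^{(1)}_{1:N_s^{(1)}}\in U\qquad\text{at every good time }s.
\end{equation}

\emph{Step 1: if $t$ is good, then $M_t=1$ and $\hat\nu_t$ is bad.} Let $n=N_t^{(1)}$. By \eqref{eq:mean}, \eqref{eq:U}, and (b),
\[
T_t\ge n\psi\bigl(\hat\mu_{1:n}^{(1)}\bigr)\ge nI/2>K\sqrt t.
\]
By (a) and \eqref{eq:K}, the winning window can have such a score only if it lies in stream 1 and its mean $a$ is in $U$. Thus $M_t=1$ and $T_t=(n-k)\psi(a)$, where $k=k_t=N_{\hat\nu_t}^{(1)}$.

Suppose $\hat\nu_t$ were good. Then $k>0$ by (b), and $\hat\mu_{1:k}^{(1)}\in U$ by \eqref{eq:mean}. Since $\ell_a$ is affine, \eqref{eq:U} would give the contradiction
\[
T_t\ge n\psi\bigl(\hat\mu_{1:n}^{(1)}\bigr)\ge n\ell_a\bigl(\hat\mu_{1:n}^{(1)}\bigr)=k\ell_a\bigl(\hat\mu_{1:k}^{(1)}\bigr)+(n-k)\psi(a)\ge kI/2+T_t.
\]
This proves Step 1. It follows that $M_t=1$ and $\hat\nu_t\le L$ for all $t>L$. For $t\le L$ we simply have $\hat\nu_t\le t\le L$.

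\emph{Step 2: bad times are rare.} Let $t\ge M^3$. Condition (a) involves at most $Mt^2\le t^3$ fixed windows, so by Fact \ref{fact:chernoff} it fails with probability at most $2t^3e^{-\sqrt t/2}$. For $1\le s\le t$ we have $\Prob(A_s=1\mid\F_{s-1})\ge\epsilon_s/M\ge t^{-1/3}$. Successive conditioning gives
\[
\E\bigl[2^{-N_t^{(1)}}\bigr]\le\bigl(1-t^{-1/3}/2\bigr)^t\le e^{-t^{2/3}/2},
\]
so by Markov's inequality (b) fails with probability at most $2^{B\sqrt t}e^{-t^{2/3}/2}$. Since $L\le M^3+\sum_{t\ge M^3}t\,\ind\{t\text{ is bad}\}$,
\[
\E[L]\le M^3+\sum_{t=1}^\infty t\Bigl(2t^3e^{-\sqrt t/2}+2^{B\sqrt t}e^{-t^{2/3}/2}\Bigr).
\]
The series converges, and we take $C$ to be its sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
We drop the stream index.

(i) Put $h_j=\lambda e^{-j/\lambda}$. Let $\mathcal A$ be the set of interior points $a$ with $\psi(a)=h_j$ for some integer $1\le j\le\lambda^2+1$. By strict convexity, $|\mathcal A|\le2(\lambda^2+1)$.

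Suppose a window of length $n\le e^\lambda$ and mean $x$ has score $n\psi(x)\ge\lambda$. For $j=\lfloor\lambda\log n\rfloor+1\le\lambda^2+1$,
\[
\lambda-1\le\lambda e^{-1/\lambda}\le nh_j<\lambda\le n\psi(x).
\]
So some $a\in\mathcal A$ with $\psi(a)=h_j$ lies strictly between $\mu_0$ and $x$. Then $\psi'(a)(x-a)\ge0$, and the sum of $\ell_a(X_i)$ over the window is $n\ell_a(x)\ge nh_j\ge\lambda-1$.

For fixed $a$ and $k$, Fact \ref{fact:psi} shows that $Z_n=\exp\sum_{i=k+1}^{k+n}\ell_a(X_i)$ is a supermartingale under $\Prob_{1,\infty}$. By Fact \ref{fact:ville}, it reaches $e^{\lambda-1}$ with probability at most $e^{1-\lambda}$. Take $u=e^{\lambda-1}/(4(\lambda^2+1))\le e^\lambda$. A union bound over $a\in\mathcal A$ and $0\le k<\lfloor u\rfloor$ gives
\[
\Prob_{1,\infty}(\tau_\lambda\le u)\le u\,|\mathcal A|\,e^{1-\lambda}\le\tfrac12.
\]
Hence $\E_{1,\infty}[\tau_\lambda]\ge u/2$.

(ii) Fix $0<J<I$ and choose $\eta>0$ so that $\psi(x)\ge J$ whenever $|x-\mu_1|\le\eta$. If $n\ge\lambda/J$ and $\tau_\lambda>n$, then $n\psi(\hat\mu_{1:n})<\lambda\le nJ$, which forces $|\hat\mu_{1:n}-\mu_1|>\eta$. By Fact \ref{fact:chernoff},
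\[
\E_{1,0}[\tau_\lambda]=\sum_{n=0}^\infty\Prob_{1,0}(\tau_\lambda>n)\le\frac\lambda J+1+\sum_{n=1}^\infty2e^{-n\eta^2/2}.
\]
The series is finite and does not depend on $\lambda$. Divide by $\lambda$, let $\lambda\to\infty$, and then let $J\uparrow I$.
\end{proof}

\end{document}
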